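\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\title{Optimal Adaptive LQG Control under Stabilizability and
Detectability: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the continuous-time adaptive linear quadratic
Gaussian problem in which $A$ and $B$ are unknown, $(A,B)$ is
stabilizable and $(A,Q^{1/2})$ is detectable. Liu, Zhao, Tan and L\"u
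built a controller from weighted least squares, random regularization
and diminishing excitation. They stated that it is almost surely
stable, consistent on the reachable subspace, and optimal. We give a
short, self-contained proof of these three properties, based on the
limit of the estimated models. Apart from a normalization of the
weights, the controller needs one correction: the regularization
searches the whole space instead of the unit ball. For the unit ball,
we give an example in which the cost is almost surely infinite, and
our proof yields the three properties on the event that the estimated
models remain uniformly stabilizable and detectable.
\end{abstract}

\section{Introduction}

A controller that does not know its plant has to learn from data that
it generates itself. The usual design rule of adaptive control is
certainty equivalence: fit a model, then act as if it were exact. This
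rule is easy to implement but hard to analyze, because the estimates
and the signals drive each other. The self-tuning regulator
\cite{AW,GC} is the classical illustration.

In the linear quadratic Gaussian (LQG) problem, one must also keep the
estimates away from models whose Riccati equation has no stabilizing
solution. Chen and Guo \cite{CG} treated open-loop stable systems by
diminishing excitation. Guo \cite{Guo} dispensed with open-loop
stability by combining weighted least squares (WLS) with random
regularization. Duncan, Guo and Pasik-Duncan \cite{DGP} carried this
method to continuous time for controllable and observable systems.

The work closest to ours is that of Liu, Zhao, Tan and L\"u
\cite{LZTL}, which assumes only stabilizability and detectability.
Their analysis follows the moving estimates. Stability is derived from
a recursion for the sampled state and a family of Lyapunov functions.
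Consistency uses a Kalman decomposition, bounds on iterated stochastic
integrals and a block comparison for the information matrix.
Optimality uses a partitioned Riccati equation, and several lemmas are
imported from \cite{DGP,LG}. A recent discrete-time version
\cite{LZ}, which allows an indefinite $Q$, has the same architecture.

A different line of research biases the estimate towards models of low
cost \cite{CK}, an idea that also underlies regret bounds in
reinforcement learning \cite{AS}. These results require a known
bounded parameter set, which is not available here.

Our approach is to pass to the limit first. The estimates converge to
a random model whose accumulated squared prediction error is
polylogarithmic in the signal energy. One energy identity then shows
that the closed loop is stable and pays the optimal cost of this
limiting model. The excitation forces the model to agree with the
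plant on the reachable subspace, so the two optimal costs coincide.
Studying an adaptive loop through its limiting estimate is an old idea
\cite{BV,Kumar}, and the other borrowed ideas are credited where they
are used. The contributions are the following.
\begin{enumerate}
\item Stability and the value of the cost come from the same identity,
applied to two constant matrices. No sampled recursion or time-varying
Lyapunov function is needed.
\item Consistency comes from one conditionally Gaussian vector per
unit of time. Neither the system, the information matrix nor the
Riccati equation is partitioned. Only textbook facts about martingales
and deterministic linear systems are quoted.
\item The optimality theorem \cite[Theorem III.6]{LZTL} is false as
printed, because the regularization searches only the unit ball. We
prove it for a search over the whole space, with no additional
assumption on the plant, the noise or the initial data. The same proof
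covers the unit ball on the event where the uniform stabilizability
and detectability asserted in \cite{LZTL} do hold.
\end{enumerate}

Section~\ref{s2} describes the problem and the estimator.
Section~\ref{s3} gives the controller and the results, which are
proved in Section~\ref{s4}. Section~\ref{s5} concludes. The Appendix
proves the three lemmas and then the counterexample, on which no
theorem depends. All references to the content of \cite{LZTL} are to
its arXiv version.

\section{Problem Formulation}\label{s2}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the
induced matrix norm. Symmetric matrices are ordered as quadratic
forms. A matrix is stable if its eigenvalues have negative real parts.
The smallest $A$-invariant subspace containing the columns of $B$ is
$\im(A|B)$. The symbols $O$ and $o$ are understood along each sample
path.

\subsection{LQG Control}
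The plant and the cost are
\begin{gather}
\dd x=(Ax+Bu)\,\dd t+D\,\dd w,\label{sys}\\
J(u)=\limsup_{T\to\infty}\frac1T\int_0^T(x^\T Qx+u^\T Ru)\,\dd t.
\notag
\end{gather}
Here $x\in\R^n$, $u\in\R^m$, the initial state is arbitrary, and $w$
is a standard Wiener process in $\R^p$. The matrices $Q\ge0$ and $R>0$
are known, while $A,B,D$ are not. An adapted control is called
admissible if $\int_0^T|u|^2\dd t=O(\int_0^T|x|^2\dd t)$ a.s.

Let $\mathcal S$ be the set of models $(A',B')$ for which $(A',B')$ is
stabilizable and $(A',Q^{1/2})$ is detectable.

\begin{assumption}\label{ass}
The true pair $(A,B)$ belongs to $\mathcal S$.
\end{assumption}

We recall the deterministic theory \cite{KS}. For each pair in
$\mathcal S$, the algebraic Riccati equation (ARE)
\begin{equation}\label{are}
A^\T X+XA+Q-XBR^{-1}B^\T X=0
\end{equation}
has a unique stabilizing solution, that is, a solution $X\ge0$ with
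$A-BR^{-1}B^\T X$ stable. It satisfies
\begin{equation}\label{value}
z^\T Xz=\min_u\int_0^\infty(x^\T Qx+u^\T Ru)\,\dd t,
\end{equation}
where $\dot x=Ax+Bu$ and $x(0)=z$. It depends continuously on $(A,B)$
by the implicit function theorem, since the derivative of \eqref{are}
in $X$ is the Lyapunov operator of a stable matrix. We denote the
solution for the true pair by $X^*$. The least value of $J$ when the
parameters are known is $\tr(D^\T X^*D)$.

\subsection{The WLS Estimation}
Put $\theta^\T=[A,B]$ and $\varphi=[x^\T,u^\T]^\T$, and identify every
model with its parameter matrix in this way. Starting from any
deterministic $\theta(0)$, the WLS estimate is given by
\begin{gather*}
\dd\theta(t)=a(t)P(t)\varphi(t)
 [\dd x^\T(t)-\varphi^\T(t)\theta(t)\,\dd t],\\
P^{-1}(t)=I+\int_0^ta\varphi\varphi^\T\dd s,\\
a(t)=\frac1{\log^2r(t)},\qquad r(t)=e+\int_0^t|\varphi|^2\dd s.
\end{gather*}
The formulas of \cite{LZTL} give $r(0)=1$, for which
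$\int a|\varphi|^2\dd s=\int\dd r/\log^2r$ diverges at the start. We
use the normalization $r(0)=e$ throughout.

The next lemma restates the self-convergence property of
\cite{Guo,DGP} in terms of the limits alone. A proof is included in
the Appendix.

\begin{lemma}\label{wls}
For any adapted, locally square integrable control, the limits
$\theta(\infty)$ and $P(\infty)$ exist a.s. There is a random matrix
$\beta^*$ such that
\begin{equation}\label{true}
\theta=\theta(\infty)-P^{1/2}(\infty)\beta^*,
\end{equation}
and for all $T$,
\begin{equation}\label{log}
\int_0^T|P^{1/2}(\infty)\varphi|^2\dd t\le(n+m)\log^2r(T).
\end{equation}
\end{lemma}

\subsection{Random Regularization}
The limit $\theta(\infty)$ may lie outside $\mathcal S$. As in
\cite{LoZ,Guo}, one therefore chooses among the modified estimates
$\theta(k)-P^{1/2}(k)\beta$, where $\beta\in\R^{(n+m)\times n}$.

Let $F\ge0$ be any continuous function of the model that is positive
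exactly on $\mathcal S$. The choice in \cite{LZTL} is
$F=Y(A,B)Y(A^\T,Q^{1/2})$, where in complex notation
\[
Y(A,B)=\prod_{i=1}^n
\det\big((s_iI-A)(\bar s_iI-A^\T)+BB^\T\big)^2.
\]
Here $s_1,\dots,s_n$ are the eigenvalues of $A$, counted with
multiplicity, with each real part replaced by its absolute value. This
$F$ qualifies by continuity of the spectrum and the Hautus test.

For $k=0,1,\dots,\infty$, define the score
\[
f_k(\beta)=\min\Big\{F\big(\theta(k)-P^{1/2}(k)\beta\big),\,
\frac1{(\|\beta\|-1)^+}\Big\},
\]
with $1/0=\infty$. The second term has no effect on the unit ball.
Let $\eta_1,\eta_2,\dots$ be i.i.d. matrices of law $\nu$, independent
of $w$. Fix $\gamma>1$, put $\beta_0=0$, and set
\begin{gather*}
\beta_k=\begin{cases}
\eta_k,&\text{if }f_k(\eta_k)\ge\gamma f_k(\beta_{k-1}),\\
\beta_{k-1},&\text{otherwise},\end{cases}\\
[A_k,B_k]^\T=\theta(k)-P^{1/2}(k)\beta_k.
\end{gather*}
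When $\nu$ is uniform on the unit ball, this is the rule of
\cite{LZTL}. The \emph{corrected rule} takes any $\nu$ of full
support, for example the standard Gaussian law. To treat both at once,
we introduce the event
\[
\mathcal E=\{f_\infty(\beta)>0\text{ for some }
\beta\in\operatorname{supp}\nu\}.
\]
Under Assumption~\ref{ass}, \eqref{true} gives $f_\infty(\beta^*)>0$.
Hence \emph{$\mathcal E$ has probability one for the corrected rule.}
The following lemma is also proved in the Appendix.

\begin{lemma}\label{reg}
Almost surely on $\mathcal E$, the sequence $\beta_k$ is eventually
equal to a matrix $\beta_\infty$, and $(A_k,B_k)$ converges to a pair
$(A_\infty,B_\infty)\in\mathcal S$.
\end{lemma}

\section{Main Results}\label{s3}

Let $X_k$ be the stabilizing solution of the ARE for $(A_k,B_k)$, and
let $L_k=-R^{-1}B_k^\T X_k$. If there is no such solution, put
$L_k=0$. As in \cite{LZTL}, the control on $(k,k+1]$ is
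\begin{equation}\label{ctrl}
u^*(t)=L_kx(t)+\rho(t),\quad \rho(t)=\gamma_k(v(t)-v(k)),
\end{equation}
where $\gamma_0=0$, $\gamma_k=k^{-1/5}$, and $v$ is a standard Wiener
process in $\R^m$ independent of $(w,\eta_1,\eta_2,\dots)$. Let
$\mathcal F_t$ be generated by $w$ and $v$ up to time $t$ and by the
$\eta_k$ with $k\le t$. On each interval the closed loop is linear
with $\mathcal F_k$-measurable coefficients, so it is defined for all
time.

\begin{theorem}[Global Stability]\label{t1}
Under Assumption~\ref{ass}, the control \eqref{ctrl} with the
corrected rule satisfies, for every initial state,
\[
\limsup_{T\to\infty}\frac1T\int_0^T|x|^2\dd t<\infty\quad a.s.
\]
For any other law $\nu$, this holds a.s. on $\mathcal E$.
\end{theorem}

Let $V=\im(A|[B,D])$ be the subspace reached by the control and the
noise.

\begin{theorem}[Strong Consistency]\label{t2}
Under Assumption~\ref{ass}, the control \eqref{ctrl} with the
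corrected rule gives
\[
B_k\to B,\qquad A_kz\to Az\ \text{ for all }z\in V\quad a.s.
\]
For any other law $\nu$, this holds a.s. on $\mathcal E$.
\end{theorem}

In a basis whose first vectors span $V$, this is the block formula of
\cite[Theorem III.3]{LZTL}.

\begin{theorem}[Optimality]\label{t3}
Under Assumption~\ref{ass}, the control \eqref{ctrl} with the
corrected rule satisfies
\[
J(u^*)=\tr(D^\T X^*D)\quad a.s.,
\]
and it is admissible if $[B,D]\ne0$. For any other law $\nu$, both
conclusions hold a.s. on $\mathcal E$.
\end{theorem}

\begin{remark}
The exception concerns admissibility only, and it is unavoidable. If
$[B,D]=0$, the state has finite energy while $\rho$ does not.
\end{remark}

For the unit ball, the restriction to $\mathcal E$ cannot be dropped
from Theorem~\ref{t3}.

\begin{proposition}\label{cex}
Let $n=2$, $m=p=1$, $A=-I$, $B=0$, $D=[1,0]^\T$, $Q=0$, $R=1$,
$x(0)=0$, and
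\[
\theta^\T(0)=\begin{pmatrix}-5&5&0\\-5&4&0\end{pmatrix}.
\]
Then $\theta,\theta(0)\in\mathcal S$ and $X^*=0$. If $\nu$ is uniform
on the unit ball, however, $J(u^*)=\infty$ a.s.
\end{proposition}

\begin{remark}
For the unit ball, $F(A_k,B_k)\to0$ outside $\mathcal E$. Thus
$\mathcal E$ contains the event that the models are uniformly
stabilizable and detectable, which \cite[Lemma II.9]{LZTL} asserts to
have probability one. The argument there passes from $f_k\ne0$ a.e. to
$f_\infty\ne0$ a.e., and this can fail when $P(\infty)$ is singular.
The problem does not arise for the controllable and observable plants
of \cite{DGP}. For them, the product of the two Gramian determinants
of $\theta(\infty)-P^{1/2}(\infty)\beta$ is a polynomial in $\beta$
that is nonzero at $\beta^*$. It cannot vanish on a ball, so
$\mathcal E$ has probability one.
\end{remark}

\section{Proofs}\label{s4}

We use the following textbook facts \cite{RY,HH}. In (M2) and (M3),
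$y_k$ is $\mathcal G_{k+1}$-measurable for a filtration
$(\mathcal G_k)$. By the usual stopping argument, only conditional
moments need to be finite.
\begin{itemize}
\item[(M1)] A continuous local martingale $M$ converges a.s. if it is
nonnegative. In general it converges a.s. on
$\{\langle M\rangle_\infty<\infty\}$, and
$M_t=o(\langle M\rangle_t)$ a.s. on the complement.
\item[(M2)] If $y_k\ge0$, then $\sum y_k<\infty$ a.s. on
$\{\sum\E[y_k|\mathcal G_k]<\infty\}$. For indicators $y_k$, the
converse also holds.
\item[(M3)] If $\E[y_k|\mathcal G_k]=0$, then $\sum y_k$ converges
a.s. on $\{\sum\E[y_k^2|\mathcal G_k]<\infty\}$.
\end{itemize}

In this section $u=u^*$, and all limits are taken along almost every
path in $\mathcal E$. By Lemma~\ref{reg} and the continuity of the
stabilizing solution, $X_k$ and $L_k$ converge to the solution
$X_\infty$ and the gain $L_\infty$ of the limiting model. By
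\eqref{true}, the error of this model is
\[
\Delta=[A_\infty-A,B_\infty-B]^\T
=P^{1/2}(\infty)(\beta^*-\beta_\infty),
\]
so \eqref{log} gives
\begin{equation}\label{key}
\int_0^T|\Delta^\T\varphi|^2\dd t=O(\log^2r(T)).
\end{equation}
Nothing else about the estimator will be used.

\subsection{Proof of Theorem \ref{t1}}
The variables $\int_k^{k+1}|v(t)-v(k)|^2\dd t$ are i.i.d. with finite
mean. The law of large numbers and summation by parts give
\begin{equation}\label{rho}
\int_0^T|\rho|^2\dd t=O(T^{3/5}).
\end{equation}
Put $S(T)=T+\int_0^T|x|^2\dd t$. From $L_k\to L_\infty$ and
\eqref{rho} we get $r(T)=O(S(T))$ and
\begin{equation}\label{dev}
\int_0^T|u-L_\infty x|^2\dd t=o(S(T)).
\end{equation}

Apply It\^o's formula to the products $x_ix_j$ and take linear
combinations. Outside one null set, for all symmetric $K$,
\begin{align*}
x^\T Kx\big|_0^T={}&2\int_0^Tx^\T K(Ax+Bu)\,\dd t+T\tr(D^\T KD)\\
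&+2\sum_{i,j}(KD)_{ij}\int_0^Tx_i\,\dd w_j.
\end{align*}
In particular, $K$ may depend on the whole path. The last sum is
$o(S(T))$ by (M1). Replacing $(A,B)$ by $(A_\infty,B_\infty)$ changes
the first integral by $o(S(T))$, by \eqref{key} and the
Cauchy--Schwarz inequality. We obtain the energy identity
\begin{align}
x^\T(T)Kx(T)={}&2\int_0^Tx^\T K(A_\infty x+B_\infty u)\,\dd t\notag\\
&+T\tr(D^\T KD)+o(S(T)).\label{energy}
\end{align}

Since $\Phi=A_\infty+B_\infty L_\infty$ is stable, there is $K>0$ with
$\Phi^\T K+K\Phi=-I$. For this $K$,
\[
2x^\T K(A_\infty x+B_\infty u)
=-|x|^2+2x^\T KB_\infty(u-L_\infty x).
\]
The last term has integral $o(S(T))$ by \eqref{dev}, and the left side
of \eqref{energy} is nonnegative. Hence $S(T)\le O(T)+o(S(T))$, that
is, $S(T)=O(T)$. Consequently $r(T)=O(T)$ as well. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}
We bound a Gram matrix from below by conditional covariances, in the
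spirit of Lai and Wei \cite{LW}. The proof of the bound is in the
Appendix.

\begin{lemma}\label{gauss}
Let $Z_k$ be $\mathcal G_{k+1}$-measurable and, given $\mathcal G_k$,
Gaussian with covariance $\Sigma_k$. Almost surely on the event that
$\sup_k\|\Sigma_k\|<\infty$ and $\sum_{k=1}^N|Z_k|^2=O(N)$,
\[
\sum_{k=1}^NZ_kZ_k^\T\ge\sum_{k=1}^N\Sigma_k-o(N^{3/5})I.
\]
\end{lemma}

As in \cite{DGP}, write the closed loop on $(k,k+1]$ as
\begin{gather*}
\dd\varphi=C_k\varphi\,\dd t+G_k\binom{\dd w}{\gamma_k\dd v},\\
C_k=\begin{pmatrix}A&B\\L_kA&L_kB\end{pmatrix},\qquad
G_k=\begin{pmatrix}D&0\\L_kD&I\end{pmatrix}.
\end{gather*}
For $1\le k\le\infty$, put $\Psi_k(s)=\int_0^se^{C_k\tau}G_k\,\dd\tau$
and $\Gamma_k=\int_0^1\Psi_k\Psi_k^\T\dd s$, so that
$\Gamma_k\to\Gamma_\infty$. By variation of constants,
$Z_k=\int_k^{k+1}\varphi\,\dd t$ is the sum of an
$\mathcal F_k$-measurable vector and
\[
\int_k^{k+1}\Psi_k(k+1-t)\binom{\dd w}{\gamma_k\dd v}.
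\]
Given $\mathcal F_k$, it is therefore Gaussian, with
$\gamma_k^2\Gamma_k\le\Sigma_k\le\Gamma_k$. Also
$Z_kZ_k^\T\le\int_k^{k+1}\varphi\varphi^\T\dd t$, so $r(T)=O(T)$
allows us to apply Lemma~\ref{gauss}. As
$\sum_{k\le N}\gamma_k^2\sim\frac53N^{3/5}$, we get
\begin{equation}\label{excite}
\liminf_{T\to\infty}T^{-3/5}\int_0^T(\xi^\T\varphi)^2\dd t
\ge\xi^\T\Gamma_\infty\xi
\end{equation}
for all $\xi$ simultaneously.

We claim that
\begin{equation}\label{ker}
\xi^\T\Gamma_\infty\xi=0\quad\Longrightarrow\quad
\xi\perp V\times\R^m.
\end{equation}
Indeed, such a $\xi$ has $\xi^\T\Psi_\infty=0$ on $[0,1]$, and
differentiating at $0$ gives $\xi\perp\im(C_\infty|G_\infty)$. This
space contains $\{0\}\times\R^m$, so it has the form $V'\times\R^m$.
The columns of $D$ lie in $V'$, and invariance under $C_\infty$ gives
$AV'+B\R^m\subset V'$. Hence $V'\supset V$, which proves \eqref{ker}.

If $\xi$ is a column of $\Delta$, the integral in \eqref{excite} is
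$O(\log^2T)$ by \eqref{key}. So $\Delta^\T$ vanishes on
$V\times\R^m$, which is the assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}
The ARE of the limiting model gives
\begin{multline*}
x^\T Qx+u^\T Ru+2x^\T X_\infty(A_\infty x+B_\infty u)\\
=(u-L_\infty x)^\T R(u-L_\infty x).
\end{multline*}
Take $K=X_\infty$ in \eqref{energy}. By \eqref{dev} and $S(T)=O(T)$,
\begin{multline*}
\int_0^T(x^\T Qx+u^\T Ru)\,\dd t+x^\T(T)X_\infty x(T)\\
=T\tr(D^\T X_\infty D)+o(T).
\end{multline*}
We have $X_\infty\ge0$, and Theorem~\ref{t1} forces
$\liminf|x(T)|^2/T=0$. Therefore $J(u^*)=\tr(D^\T X_\infty D)$.

Now let $z\in V$. For every input, the solution of $\dot x=Ax+Bu$
starting at $z$ stays in $V$. By Theorem~\ref{t2}, it also solves
$\dot x=A_\infty x+B_\infty u$. The two models thus pose the same
problem \eqref{value}, and $z^\T X_\infty z=z^\T X^*z$. Summing over
the columns $z$ of $D$ gives $J(u^*)=\tr(D^\T X^*D)$.

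Finally, if $[B,D]\ne0$, take $\xi=[z^\T,0]^\T$ with $0\ne z\in V$.
Then \eqref{excite} and \eqref{ker} give
$T^{3/5}=O(\int_0^T|x|^2\dd t)$. Admissibility follows from
\eqref{rho} and the boundedness of $L_k$. \hfill$\square$

\section{Conclusions}\label{s5}

With a regularization that searches the whole space, the WLS-based
certainty equivalence controller attains the optimal LQG cost for
every stabilizable and detectable plant. The proof needs two facts
about the estimates: they converge to a model in $\mathcal S$, and
this model satisfies \eqref{key}. A search over the unit ball does not
guarantee the first fact. Our counterexample has $Q=0$, and we leave
open whether the unit-ball rule can also be suboptimal when $Q\ne0$.

\section*{Appendix}

\textbf{Proof of Lemma \ref{wls}:}
The convergence argument is that of \cite{Guo,DGP}. Put $q=n+m$. The
matrices $P(t)>0$ decrease, so they converge. Since $a$ is also
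nonincreasing,
\[
a(T)\int_0^T\varphi^\T P(\infty)\varphi\,\dd t
\le\tr\Big(P(T)\int_0^Ta\varphi\varphi^\T\dd t\Big)\le q,
\]
which is \eqref{log}.

Let $\ell=q^{-1}\log\det P^{-1}$. From $a\le1$ we get $P^{-1}\le rI$,
so $\log r\ge\max(1,\ell)$. As $q\dot\ell=a\varphi^\T P\varphi$,
\[
H(t):=\int_0^ta^2\varphi^\T P\varphi\,\dd s
\le q\int_0^\infty\frac{\dd\ell}{\max(1,\ell)^2}=2q.
\]
The error $\tilde\theta=\theta(t)-\theta$ satisfies
\begin{equation}\label{err}
\dd\tilde\theta=-aP\varphi\varphi^\T\tilde\theta\,\dd t
+aP\varphi\,(D\,\dd w)^\T.
\end{equation}
For $W=\tr(\tilde\theta^\T P^{-1}\tilde\theta)$, It\^o's formula gives
\[
\dd W=-a|\tilde\theta^\T\varphi|^2\dd t+\tr(DD^\T)\,\dd H
+2a\varphi^\T\tilde\theta D\,\dd w.
\]
Thus $W+\int_0^ta|\tilde\theta^\T\varphi|^2\dd s+\tr(DD^\T)(2q-H)$ is
a nonnegative local martingale. By (M1), $W$ is bounded and
$\int_0^\infty a|\tilde\theta^\T\varphi|^2\dd t<\infty$. Moreover,
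\[
\int_0^\infty a|P\varphi|^2\dd t=\tr(I-P(\infty))\le q.
\]
Hence the drift in \eqref{err} is absolutely integrable by
Cauchy--Schwarz, and the martingale part has bounded quadratic
variation. So $\theta(t)$ converges. Since $W$ is bounded,
$P^{-1/2}(k)\tilde\theta(k)$ has a limit point $\beta^*$, and this
matrix satisfies \eqref{true}. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{reg}:}
This is a hysteresis argument, as in \cite{MMG,Guo}. By
Lemma~\ref{wls}, $f_k\to f_\infty$ uniformly on bounded sets. For
$\|\beta\|>1$, all scores lie between $0$ and $1/(\|\beta\|-1)$. So
$f_\infty$ is bounded and continuous, and
$\delta_k=\sup|f_k-f_\infty|\to0$.

Almost surely, $(\eta_k)$ visits every open set that meets
$\operatorname{supp}\nu$ infinitely often, since it suffices to check
a countable base. The rule ensures
$f_k(\beta_k)\ge f_k(\eta_k)/\gamma$. On $\mathcal E$, the numbers
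$h_k=f_\infty(\beta_k)$ therefore exceed some $c>0$ infinitely often.
Choose $k_0$ with $h_{k_0}>c$ and
$(1+\gamma)\delta_k\le(\gamma-1)c/2$ for all $k>k_0$.

Rejecting $\eta_k$ gives $h_k=h_{k-1}$, and accepting it gives
$h_k\ge\gamma h_{k-1}-(1+\gamma)\delta_k$. By induction, $h_k>c$ after
$k_0$, and each acceptance raises $h_k$ by at least $(\gamma-1)c/2$.
As $f_\infty$ is bounded, there are finitely many acceptances. The
final value has $f_\infty(\beta_\infty)>0$, so the limiting model lies
in $\mathcal S$. \hfill$\square$

\medskip
\textbf{Proof of Lemma \ref{gauss}:}
Write $Z_k=\mu_k+\zeta_k$, where $\mu_k$ is the conditional mean. Then
$Z_kZ_k^\T\ge\Sigma_k+M_k$, where
\[
M_k=\mu_k\zeta_k^\T+\zeta_k\mu_k^\T+\zeta_k\zeta_k^\T-\Sigma_k
\]
has conditional mean zero. On the stated event,
$\E[\|M_k\|^2|\mathcal G_k]=O(1+|\mu_k|^2)$. There
$\sum k^{-6/5}|Z_k|^2<\infty$ by summation by parts, and
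$\sum k^{-6/5}|\zeta_k|^2<\infty$ by (M2). Hence
$\sum k^{-6/5}|\mu_k|^2<\infty$. By (M3), $\sum k^{-3/5}M_k$
converges, and Kronecker's lemma gives
$\sum_{k\le N}M_k=o(N^{3/5})$. \hfill$\square$

\medskip
\textbf{Proof of Proposition \ref{cex}:}
Both $A$ and its initial estimate are stable, which gives the first
assertion. We have $x_2\equiv0$, and $x_1$ is an Ornstein--Uhlenbeck
process driven by $w$ alone, with $\int_0^Tx_1^2\dd t\sim T/2$. The
control is $u=l_kx_1+\rho$, where $l_k$ is the first entry of $L_k$.
We work on $\Omega_0=\{J(u^*)<\infty\}$, where $r(T)=O(T)$, and show
that this event is null.

\emph{Step 1: the estimator.} The matrix $P(t)$ consists of the entry
$P_{22}=1$ and a $2\times2$ block $\Pi(t)$ for the coordinates
$(x_1,u)$. By \eqref{log}, each column $\xi$ of $\Pi^{1/2}(\infty)$
satisfies $\int_0^T(\xi_1x_1+\xi_2u)^2\dd t=O(\log^2T)$. Given
$\mathcal F_k$ and the whole path of $w$, the vector
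$\int_k^{k+1}[x_1,u]^\T\dd t$ is Gaussian with covariance
$\operatorname{diag}(0,\gamma_k^2/3)$. Lemma~\ref{gauss} yields
$\xi_2=0$, and then $\xi_1=0$. Thus $\Pi(t)\to0$.

\emph{Step 2: the gain.} For $\|\beta\|\le1$, write
\[
\big(\theta(k)-P^{1/2}(k)\beta\big)^\T=
\begin{pmatrix}a_{11}&a_{12}&b_1\\a_{21}&a_{22}&b_2\end{pmatrix}.
\]
WLS never updates the middle column, so $a_{12}\in[4,6]$ and
$a_{22}\in[3,5]$. By Step 1 and \eqref{true},
$(a_{11},a_{21},b_1,b_2)\to(-1,0,0,0)$ uniformly in $\beta$. For large
$k$, every candidate therefore has one negative eigenvalue and one
eigenvalue $\lambda\ge2$, with $a_{11}\in[-2,0]$ and $|b_1|\le1$.
Since $Q=0$, no candidate is detectable. So $f_k=0$ on the ball, and
$\beta_k=\eta_k$.

The vector $\psi=[a_{21},\lambda-a_{11}]^\T$ satisfies
$\psi^\T A_k=\lambda\psi^\T$. If $\psi^\T B_k\ne0$, the ARE still has
a stabilizing solution, namely
$X_k=2\lambda\psi\psi^\T/(\psi^\T B_k)^2$. It moves $\lambda$ to
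$-\lambda$ and keeps the other eigenvalue. Hence
\begin{equation}\label{gain}
l_k=\frac{-2\lambda a_{21}}{a_{21}b_1+(\lambda-a_{11})b_2}.
\end{equation}

\emph{Step 3: its tail.} Let $\mathcal H_k$ be the information at time
$k$ before $\eta_k$ is drawn. Let $\sigma\ge r(k)^{-1/2}$ be the least
eigenvalue of $\Pi^{1/2}(k)$. The second state equation has no noise,
so the second column of $P^{-1}\tilde\theta$ is constant by
\eqref{err}. If $y$ consists of the entries $(1,2)$ and $(3,2)$ of
$\beta$, this gives
\[
[a_{21},b_2]^\T=\Pi^{1/2}(k)\big(\Pi^{1/2}(k)[-5,0]^\T-y\big).
\]
Fix the other four entries of $\beta$ in the Euclidean ball of radius
$1/2$. This fixes $a_{11},a_{12},a_{22},b_1$, and $\lambda$ then
depends only on $a_{21}$. For $|y|\le1/2$ we have $\|\beta\|\le1$, and
for large $k$ the resulting points $(a_{21},b_2)$ cover the disc of
radius $\sigma/3$ about $0$.

Let $M\ge4$ and $0<|a_{21}|\le\sigma/5$. By \eqref{gain},
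$|l_k|\ge M$ for almost all $b_2$ in an interval of length at least
$2|a_{21}|/M$ contained in $[-|a_{21}|,|a_{21}|]$. These points lie in
the disc and have area at least $2\sigma^2/(25M)$. The map from $y$ to
$(a_{21},b_2)$ multiplies area by $\det\Pi^{1/2}(k)\le\sigma$.
Integrating over the four fixed entries, we find an absolute constant
$c_0>0$ such that, for all large $k$ and all $M\ge4$,
\[
\mathbb P(|l_k|\ge M\mid\mathcal H_k)\ge\frac{c_0}{M\sqrt{r(k)}}.
\]

\emph{Step 4: the cost.} Given $\mathcal F_k$, the integral
$\int_k^{k+1}u\,\dd t$ is Gaussian with variance at least
$\kappa^2l_k^2$, where $\kappa^2=\int_0^1(1-e^{-s})^2\dd s$. Its
modulus is thus at least $\kappa|l_k|$ with conditional probability at
least $1/7$. Take $M=j\sqrt k$ for an integer $j\ge4$. On $\Omega_0$,
the conditional probabilities given $\mathcal H_k$ of the events
\[
\Big\{\int_k^{k+1}u^2\dd t\ge\kappa^2j^2k\Big\}\in\mathcal H_{k+1}
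\]
are eventually at least a positive multiple of $1/k$. By (M2),
infinitely many of these events occur. So $J(u^*)\ge\kappa^2j^2$ a.s.
on $\Omega_0$ for every $j$, and $\Omega_0$ is null. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, ``On self tuning
regulators,'' {\it Automatica}, 9, pp. 185--199, 1973.
\bibitem{GC} L. Guo and H. F. Chen, ``The \AA str\"om--Wittenmark
self-tuning regulator revisited and ELS-based adaptive trackers,''
{\it IEEE Trans. Automat. Contr.}, 36, pp. 802--812, 1991.
\bibitem{CG} H. F. Chen and L. Guo, ``Optimal adaptive control and
consistent parameter estimates for ARMAX model with quadratic cost,''
{\it SIAM J. Control Optim.}, 25, pp. 845--867, 1987.
\bibitem{Guo} L. Guo, ``Self-convergence of weighted least-squares
with applications to stochastic adaptive control,'' {\it IEEE Trans.
Automat. Contr.}, 41, pp. 79--89, 1996.
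\bibitem{DGP} T. E. Duncan, L. Guo and B. Pasik-Duncan, ``Adaptive
continuous-time linear quadratic Gaussian control,'' {\it IEEE Trans.
Automat. Contr.}, 44, pp. 1653--1662, 1999.
\bibitem{LZTL} N. Liu, C. Zhao, S. Tan and J. L\"u, ``Optimal adaptive
control of linear stochastic systems with quadratic cost function,''
arXiv:2409.09250, 2024. Journal version: {\it IEEE Trans. Automat.
Contr.}, 70, pp. 7024--7031, 2025.
\bibitem{LG} N. Liu and L. Guo, ``Adaptive stabilization of
noncooperative stochastic differential games,'' {\it SIAM J. Control
Optim.}, 62, pp. 1317--1342, 2024.
\bibitem{LZ} N. Liu and C. Zhao, ``Adaptive linear quadratic optimal
control for discrete-time stochastic systems,'' arXiv:2611.15823,
2026.
\bibitem{CK} M. C. Campi and P. R. Kumar, ``Adaptive linear quadratic
Gaussian control: The cost-biased approach revisited,'' {\it SIAM J.
Control Optim.}, 36, pp. 1890--1907, 1998.
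\bibitem{AS} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds
for the adaptive control of linear quadratic systems,'' {\it Proc.
Conf. Learning Theory}, pp. 1--26, 2011.
\bibitem{BV} V. Borkar and P. Varaiya, ``Adaptive control of Markov
chains, I: Finite parameter set,'' {\it IEEE Trans. Automat. Contr.},
24, pp. 953--957, 1979.
\bibitem{Kumar} P. R. Kumar, ``Convergence of adaptive control schemes
using least-squares parameter estimates,'' {\it IEEE Trans. Automat.
Contr.}, 35, pp. 416--424, 1990.
\bibitem{KS} H. Kwakernaak and R. Sivan, {\it Linear Optimal Control
Systems}, Wiley, 1972.
\bibitem{LoZ} R. Lozano and X.-H. Zhao, ``Adaptive pole placement
without excitation probing signals,'' {\it IEEE Trans. Automat.
Contr.}, 39, pp. 47--58, 1994.
\bibitem{RY} D. Revuz and M. Yor, {\it Continuous Martingales and
Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{HH} P. Hall and C. C. Heyde, {\it Martingale Limit Theory and
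Its Application}, Academic Press, 1980.
\bibitem{LW} T. L. Lai and C. Z. Wei, ``Least squares estimates in
stochastic regression models with applications to identification and
control of dynamic systems,'' {\it Ann. Statist.}, 10, pp. 154--166,
1982.
\bibitem{MMG} A. S. Morse, D. Q. Mayne and G. C. Goodwin,
``Applications of hysteresis switching in parameter adaptive
control,'' {\it IEEE Trans. Automat. Contr.}, 37, pp. 1343--1354,
1992.
\end{thebibliography}

\end{document}
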